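# A transfer theorem for learning minimal programs in Kolmogorov numberings

Claude

*Autonomous unpublished manuscript*

## Abstract

Which classes of recursive functions can be learned with exactly minimal programs depends on the programming system. It is shown that many *relations between the learning criteria* do not, provided the system is a Kolmogorov numbering. The tool is a transfer theorem: a uniformly recursive winning strategy in a game on finitely many candidate programs, in which no numbering occurs, separates two criteria in every Kolmogorov numbering.

This solves the inclusion problem for $m$-out-of-$n$ teams whose members obey arbitrary subsequence-closed restrictions on their upward and downward mind changes. Such an inclusion holds in one Kolmogorov numbering iff it holds in all numberings, and it is decidable which case occurs. The same is proved for finite-state criteria that refer to the minimal program only, on classes for which a fixed number of candidates can be named without revision.

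For learning by erasing, independence of the numbering can fail. In one Kolmogorov numbering, every class whose minimal programs are learnable by erasing at least all incorrect programs is covered by finitely many co-learners. In another this is false. A fixed number of co-learners suffices in no Kolmogorov numbering.

## 1. Introduction

In minimal identification a learner sees the values of a recursive function and has to find its least program in a given programming system. This is the literal form of Occam's razor within Gold's model [9], and it is very sensitive to the system. Freivalds [5] found a Gödel numbering in which only finite classes can be learned in this way. Jain, Kinber, Lange, Wiehagen and Zeugmann [11] compared six criteria of minimal identification, among them several in which the learner erases programs instead of guessing them. They showed that, by the choice of the Gödel numbering, these criteria can be made to coincide or to differ almost at will.

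For this reason attention turned to *Kolmogorov numberings*, into which every numbering can be translated with a linear increase of the indices. Freivalds [6] proved that each of them admits an infinite learnable class. Freivalds and Jain [7] and Jain et al. [11] then separated several pairs of criteria in every Kolmogorov numbering, by constructions tailored to the individual pairs. One further separation was conjectured in [11].

Behind these results lies a general question. Are the relations between the criteria the same in all Kolmogorov numberings, and can they be determined without a new construction for each pair? The invariance of Kolmogorov complexity does not answer this, because it fixes a minimal index only up to a constant factor. Our answer has three parts.

*Transfer*: With two criteria and $k$ candidate programs we associate a game that mentions neither functions nor numberings. If the first player has winning strategies that are recursive uniformly in the candidates, then the criteria are separated in every Kolmogorov numbering (Theorem 1). The conjecture of [11] follows in a few lines (Corollary 2).

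*Invariance and decidability*: Consider teams in which $m$ out of $n$ members have to succeed, and each member obeys its own subsequence-closed restriction on its upward and downward mind changes. This family contains finite learning, learning in the limit, the bounded mind change criteria, learning with increasing or with decreasing guesses, and learning by erasing only incorrect programs. An inclusion between two such teams holds in *some* Kolmogorov numbering iff it holds in *all* numberings iff the second player wins a certain finite-state game (Theorem 3). So all these inclusions are decidable. The answers are the same for minimal grammars learned from text (Corollary 5). On classes with a fixed number of candidates, the result extends to all finite-state criteria that refer to the minimal program only (Theorem 6).

*Dependence*: There is no such theorem for all criteria. Whether finite teams of co-learners can replace a learner that erases at least all incorrect programs depends on the Kolmogorov numbering (Theorem 7).

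Games have been used for inclusion problems before, in settings where any correct program is accepted. Kummer and Stephan [13] treated parallel learning, and Ambainis et al. [2] treated teams of finite learners; see also [1]. There the diagonalizing party may choose the target function freely. Here it must also control the least program of that function in a numbering built by an opponent. In this respect our construction is closer to the game arguments of algorithmic information theory [14]. For other properties of minimal indices, and their dependence on the numbering, see [17, 18].

Section 2 fixes notation. Section 3.1 defines the criteria and the games, Section 3.2 proves the transfer theorem, and Section 3.3 derives the characterizations. Section 4 establishes the dependence result, and Section 5 lists what remains open.

## 2. Notations

Let $\mathbb N=\{0,1,\dots\}$ and $\Omega=\mathbb N\cup\{?\}$, and let $\langle\cdot,\cdot\rangle$ be a recursive pairing function. A *string* is a finite sequence of numbers, regarded as a partial function. We write $|\sigma|$ for its length, and $\sigma[n]$ or $f[n]$ for the initial segment of length $n$.

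A *numbering* $\psi$ is a uniformly partial recursive sequence $\psi_0,\psi_1,\dots$ of functions. By $\psi_{p,s}$ we denote the finite part of $\psi_p$ computed within $s$ steps. For total $f$, let $\mathrm{Progs}_\psi(f)=\{p\mid\psi_p=f\}$, and let $\min_\psi(f)$ be the least element of this set.

A numbering $\psi$ is a *Kolmogorov numbering* iff for each numbering $\tau$ there are a recursive $g$ and a constant $c$ with $\tau_i=\psi_{g(i)}$ and $g(i)\le c\cdot\max\{i,1\}$ for all $i$. We need less. Call $\psi$ *optimal* iff for each numbering $\tau$ there is an integer $c\ge1$ such that
$$\min\nolimits_\psi(\tau_i)\le c\cdot i\qquad\text{whenever $i\ge1$ and $\tau_i$ is total.}\tag{1}$$
Every Kolmogorov numbering is optimal.

A *machine* is a total recursive map $M$ from strings to $\Omega$. Its output on $f$ is the sequence $M(f)=(M(f[t]))_{t\in\mathbb N}$. The symbol "?" means that nothing is output at this step.

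## 3. Comparing criteria by games

### 3.1. Definitions

**Definition 1.** A *criterion* is a set $I$ of pairs $(u,P)$, with $u\in\Omega^{\mathbb N}$ and $\emptyset\ne P\subseteq\mathbb N$, such that membership depends on $u$ only through the word left after deleting all symbols "?".

A machine $M$ *$I_\psi$-infers* $f$ iff $(M(f),\mathrm{Progs}_\psi(f))\in I$. By $I_\psi$ we denote the collection of the classes all of whose members are $I_\psi$-inferred by one machine.

$I$ is an *index criterion* iff membership depends on $P$ only through $\min P$. In this case we also write $(u,\min P)\in I$.

The *pattern* of a sequence of numbers is the word that has a letter $\uparrow$ for each increase and a letter $\downarrow$ for each decrease between consecutive terms. A *type* is a non-empty set $L\subseteq\{\uparrow,\downarrow\}^*$ that is closed under taking subsequences. Every type is a regular language (Higman [10]). In algorithmic statements, types are given by finite automata.

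If $x$ precedes $y$ in a sequence and $x<y$, then an increase occurs between them; similarly for $x>y$. Hence:
$$\text{deleting terms of a sequence turns its pattern into a subsequence of that pattern.}\tag{2}$$

**Definition 2.** For a type $L$, let $(u,P)\in MinEx^L$ iff the numbers in $u$ end with or converge to $\min P$, and their pattern belongs to $L$.

The types $\{\varepsilon\}$, $\uparrow^*$, $\downarrow^*$ and $\{\uparrow,\downarrow\}^*$ give the criteria $MinFin$, $MinIncEx$, $MinDecEx$ and $MinEx$ of [5, 11]. The words of length at most $a$ give learning with at most $a$ mind changes (cf. [4]). In every numbering, $MinIncEx$ has the same power as $MinSub$, that is, learning by erasing only incorrect programs [11, Proposition 9].

In the next two criteria a number that is output counts as *erased*.

**Definition 3** (cf. [8, 11]). Let $U$ be the set of numbers that do not occur in $u$. Then

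(A) $(u,P)\in MinAll$ iff $U=\{\min P\}$;

(B) $(u,P)\in MinSuper$ iff $\min P\in U\subseteq P$.

A learner in the sense of (A) is a *co-learner*. Note that $MinSuper$ is not an index criterion.

**Definition 4.** Let $I_1,\dots,I_n$ be criteria and $1\le m\le n$. Obtain $u^i$ from $u$ by replacing each term $\langle i,x\rangle$ by $x$ and every other term by "?". The *team* $[m;I_1,\dots,I_n]$ consists of the pairs $(u,P)$ such that $(u^i,P)\in I_i$ for at least $m$ values of $i$.

It is a *pattern team* iff each $I_i$ has the form $MinEx^{L_i}$. If all $I_i$ equal $I$, we write $[m,n]I$.

Since outputs can be queued, this is the usual notion of $n$ machines of which $m$ must succeed [15, 16].

**Definition 5.** A class $\mathcal C$ has *width $k$ in $\psi$* iff some machine outputs on each $f\in\mathcal C$ exactly one number, and this number codes a $k$-element set containing $\min_\psi(f)$.

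Finally, we define the game. We identify a finite set with its increasing enumeration.

**Definition 6.** Let $I,J$ be criteria and $A=(a_1<\dots<a_k)$, $k\ge1$. In round $t=0,1,\dots$ of the game $G_A(I,J)$, *Spoiler* chooses $u_t\in\Omega$ and $j_t\in\{1,\dots,k\}$, and then *Duplicator* chooses $v_t\in\Omega$. The *outcome* of the play is $j=\liminf_t j_t$. Spoiler wins iff
$$(u,P)\in I\quad\text{and}\quad(v,P)\notin J$$
for every $P$ with $\min P=a_j$ and $a_j,\dots,a_k\in P$.

Thus Spoiler acts as an $I$-learner, Duplicator acts as a $J$-learner, and Spoiler is also allowed to dictate which candidate is the minimal program.

### 3.2. Kolmogorov numberings as hypothesis spaces

**Theorem 1.** *Let $I,J$ be criteria and $k\ge1$. Suppose that Spoiler has a winning strategy in $G_A(I,J)$ for every $k$-element set $A$, recursive uniformly in $A$. Then for every optimal numbering $\psi$, some class of width $k$ in $\psi$ belongs to $I_\psi\setminus J_\psi$.*

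Informally, the difficulty is that we cannot dictate a minimal $\psi$-program. We can only force it into one of $k$ intervals, and $\psi$ chooses within that interval. We therefore play one copy of the game for every tuple of possible choices, and we write all the plays into a single function. The plays may have different outcomes. The interval will be selected so that, whatever $\psi$ chooses in it, some play has predicted this choice.

Two ideas are borrowed. Counting shows that a constant number of learners suffices, as in Freivalds [6]. The selection of the tuple in Claim C resembles Jockusch's argument [12] for reducing the range of a diagonally non-recursive function.

**Proof.** A *record* is the code of a stage number together with a finite list of triples $(A,u,j)$, where $A$ is a $k$-element set, $u\in\Omega$ and $1\le j\le k$. In the strings built below, every entry but the first is a record.

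For $e\ge1$ we fix two machines, both of which ignore the first entry of their input.

- $M_e$ outputs the component $u$ of the $e$th triple of the last entry, or "?" if there is no such triple.
- $W_e$ outputs the component $A$ of the first $e$th triple that it meets, and nothing else.

Let $\mathcal C_e$ be the class of all $f$ such that $M_e$ $I_\psi$-infers $f$ and $W_e$ outputs on $f$ a set containing $\min_\psi(f)$. Then $\mathcal C_e\in I_\psi$, and $\mathcal C_e$ has width $k$. We construct a numbering $\tau$ in order to show that some $\mathcal C_e$ is not in $J_\psi$.

Given $c\ge1$, put $b_0=0$ and $\rho_0=1$, and for $1\le j\le k$ put
$$\rho_j=\rho_{j-1}+b_{j-1}+1,\qquad b_j=kc\rho_j .$$
Let $K=K(c)=\prod_{j=1}^k(b_j+1)$.

A *request* consists of a number $c\ge1$ and programs for $K(c)$ machines $N_1,\dots,N_K$. Assign effectively to the requests pairwise disjoint intervals $[h,\rho_kh)$ of $\tau$-indices, with $h\ge1$.

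Fix a request. Call the numbers $z<h$ its *tags*. For every tag and every $j\in\{1,\dots,k\}$, reserve $b_{j-1}+1$ indices in $[\rho_{j-1}h,\rho_jh)$, different tags getting different indices. Divide the $\psi$-programs below $c\rho_kh$ into the *levels*
$$\Lambda_1=[0,c\rho_1h),\qquad \Lambda_j=[c\rho_{j-1}h,\,c\rho_jh)\quad(2\le j\le k).$$

Now fix a tag $z$, and let
$$S_{j,s}=\{\max\Lambda_j\}\cup\{p\in\Lambda_j\mid\psi_{p,s}(0)=z\},\qquad S_j=\bigcup_sS_{j,s}.$$
List the tuples of $S_1\times\dots\times S_k$ as $A^1,A^2,\dots$, in the order in which they enter $S_{1,s}\times\dots\times S_{k,s}$.

Suppose that the $e$th triples occurring in a string $\sigma$ are $(A^e,u_0,j_0),\dots,(A^e,u_{t-1},j_{t-1})$. Together with the answers $v_i=N_e(\sigma[i])$, $i<t$, they form $t$ rounds of $G_{A^e}(I,J)$. We call this the *$e$th play of $\sigma$*.

The construction maintains a string $\sigma$, lengths $1\le\ell_1\le\dots\le\ell_k\le|\sigma|$, and for each $j$ a reserved index $q_j$. At the end of each stage, the part of $\tau_{q_j}$ defined so far is $\sigma[\ell_j]$.

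*Construction for the tag $z$.* Initially $\sigma=(z)$, all $\ell_j$ equal $1$, and $q_j$ is the first index reserved for $z$ and $j$. Execute the stages $s=0,1,\dots$ in turn.

Begin stage $s$.

1. Check whether there are $i$ and $p\in\Lambda_i$ with $\ell_i<|\sigma|$ and $\sigma[\ell_i+1]\subseteq\psi_{p,s}$. If so, the least such $p$ *causes a cut*: replace $\sigma$ by $\sigma[\ell_i]$; for every $j>i$, set $\ell_j=\ell_i$ and replace $q_j$ by an unused index reserved for $z$ and $j$; then go to step 4.
2. Append to $\sigma$ a record with stage number $s$. It has one triple for every $A^e\in S_{1,s}\times\dots\times S_{k,s}$. Its $e$th triple consists of $A^e$ and the move that Spoiler's strategy prescribes after the $e$th play of $\sigma$.
3. For each such $A^e=(a_1,\dots,a_k)$ and each $j$, let $\mu_j(A^e)$ be the largest $n$ with the following two properties: in at least $n$ rounds $t$ of the $e$th play of $\sigma$ we have $j_t\le j$; and $\sigma[n]\subseteq\psi_{a_i,s}$ for all $i>j$. Put
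$$\lambda_j=\min_{a_1,\dots,a_j}\ \max_{a_{j+1},\dots,a_k}\ \mu_j(a_1,\dots,a_k),$$
where $a_i$ ranges over $S_{i,s}$. Replace each $\ell_j$ by $\max\{\ell_j,\lambda_1,\dots,\lambda_j\}$.
4. For each $j$, extend $\tau_{q_j}$ to $\sigma[\ell_j]$.

End stage $s$.

The construction for $z$ stops if more than $K$ tuples appear, if the reserved indices run out, or if a program given for some $N_e$ diverges. The stated invariants are preserved, since $\lambda_j<|\sigma|$ and since a cut at level $i$ leaves $\sigma[\ell_j]$ unchanged for $j\le i$. Running the construction for all requests and all tags defines the numbering $\tau$.

Choose $c$ as in (1) for this $\tau$. Assume for a contradiction that, for every $e\le K(c)$, some machine $N_e$ $J_\psi$-infers all members of $\mathcal C_e$. Consider the request $(c,N_1,\dots,N_K)$.

Call a tag $z$ *good* iff for each $j\in\{1,\dots,k\}$ at most $b_j$ programs $p<c\rho_jh$ satisfy $\psi_p(0)=z$. For fixed $j$, at most $c\rho_jh/(b_j+1)<h/k$ tags violate this condition. Hence there is a good tag. We fix one and study its construction. Note that at most $K$ tuples appear in it.

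*Claim A. Every stage is completed, and there are only finitely many cuts.*

We show that no program causes two cuts. Let $p\in\Lambda_i$ cause a cut to length $n$ at stage $s$. Then $\psi_p(1),\dots,\psi_p(n)$ are records with stage numbers below $s$.

Consider a later stage, and let $n'$ be the least length that $\sigma$ has had since this cut. Then $1\le n'\le n$. Also $\ell_i\ge n'$, because $\ell_i$ decreases only by being set to the length of $\sigma$ after a cut. If $\sigma(n')$ is defined, it was appended after stage $s$, and so it differs from $\psi_p(n')$. Hence $p$ does not satisfy the condition of step 1.

A program that causes a cut has the value $z$ at $0$. Since $z$ is good, $q_j$ is replaced at most $b_{j-1}$ times, and the reserved indices suffice. This proves Claim A.

After the last cut, $\sigma$ grows to a total function $f$. Let $P=\mathrm{Progs}_\psi(f)$. For each tuple $A^e$, the $e$th plays of the initial segments of $f$ form an infinite play in which Spoiler follows her strategy. Duplicator's sequence in this play is $N_e(f)$, and Spoiler's sequence $u$ is $M_e(f)$ up to symbols "?". Denote the outcome by $o(A^e)$. Consider the statements
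$$(\ast_j)\qquad(\forall a_1\in S_1)\cdots(\forall a_j\in S_j)\,(\exists a_{j+1}\in S_{j+1}\cap P)\cdots(\exists a_k\in S_k\cap P)\ \big[\,o(a_1,\dots,a_k)\le j\,\big].$$
The statement $(\ast_k)$ is trivially true. From now on let $j$ be least such that $(\ast_j)$ holds.

*Claim B. $P\neq\emptyset$ and $\min P\in S_j$.*

Consider the stages after the last cut at which all $S_{i,s}$ have reached their limits. From then on, each $\mu_i(a_1,\dots,a_k)$ is non-decreasing. It is unbounded iff $o(a_1,\dots,a_k)\le i$ and $a_{i+1},\dots,a_k\in P$. There are finitely many tuples, so $\lambda_i$ is unbounded iff $(\ast_i)$ holds.

Consequently $\ell_j$ tends to infinity, and $\tau_{q_j}=f$ for the final value of $q_j$. Since $1\le q_j<\rho_jh$, (1) gives $\min P<c\rho_jh$.

For $i<j$, the length $\ell_i$ is eventually constant. A program in $\Lambda_i\cap P$ would therefore satisfy the condition of step 1 at all sufficiently late stages, contrary to Claim A. Thus $\min P\in\Lambda_j$. As $f(0)=z$, Claim B follows.

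*Claim C. Some tuple $A^e=(a_1,\dots,a_k)$ satisfies $o(A^e)=j$, $a_j=\min P$ and $a_j,\dots,a_k\in P$.*

If $j>1$, then $(\ast_{j-1})$ fails. So we can fix $a_1\in S_1,\dots,a_{j-1}\in S_{j-1}$ such that every continuation by elements of $S_j\cap P,\dots,S_k\cap P$ has outcome at least $j$. If $j=1$, the empty sequence has this property.

Put $a_j=\min P$, which lies in $S_j\cap P$ by Claim B. By $(\ast_j)$, there are $a_i\in S_i\cap P$ for $i>j$ such that the outcome is at most $j$. It then equals $j$, and Claim C is proved.

Spoiler wins the $e$th play. By Claim C and Definition 6, $(M_e(f),P)\in I$ and $(N_e(f),P)\notin J$. Moreover, $W_e$ outputs $A^e$ on $f$, and this set contains $\min P$. Hence $f\in\mathcal C_e$, but $N_e$ does not $J_\psi$-infer $f$, a contradiction. □

We illustrate the theorem with an erasing criterion. The case $n=1$ of the next result is the conjecture in [11, Section 4.2].

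**Corollary 2.** *$MinSuper_\psi\not\subseteq[1,n]MinAll_\psi$ for every optimal numbering $\psi$ and every $n\ge1$.*

**Proof.** Let $k=n+1$. Spoiler keeps a counter $j$, initially $1$, and always plays $j_t=j$. She gradually erases all numbers other than $a_j,\dots,a_k$. Whenever $j<k$ and some member of Duplicator's team has erased $a_{j+1},\dots,a_k$ but not $a_j$, she increases $j$ by one. No member brings this about twice.

Let $j$ be the final value. Exactly $a_j,\dots,a_k$ escape Spoiler's erasures, so she meets $MinSuper$ for all sets $P$ in Definition 6. If $j<k$, no member co-learns $a_j$, since otherwise the counter would move again. If $j=k$, all $n$ members have erased $a_k$. Now apply Theorem 1. □

### 3.3. Characterizations

We next show that for pattern teams Theorem 1 accounts for *every* non-inclusion. No assumption on the width of the classes is made.

**Definition 7.** Let $T$ and $T'$ be pattern teams with thresholds $m$ and $m'$. In the *covering game* $H(T,T')$, Spoiler has a token for each member of $T$, and Duplicator has one for each member of $T'$.

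Initially no token is placed. Tokens can be placed on rational numbers and moved, but not removed. The pattern of the successive positions of a token must stay in the type of its member. Spoiler *holds* a point iff at least $m$ of her tokens are on it. Duplicator holds it iff at least $m'$ of his tokens are on it.

In each round, Spoiler places or moves any of her tokens. Then Duplicator places or moves any of his tokens onto points held by Spoiler, and afterwards he must hold all these points. If he cannot do so, he loses. He wins all infinite plays.

**Proposition 1.** *The winner of $H(T,T')$ can be computed from $T$ and $T'$. If it is Duplicator, he has a recursive winning strategy. If it is Spoiler, she has a strategy that wins within a bounded number of rounds and uses only finitely many points altogether.*

**Proof.** Describe a position by the player to move, the set of placed tokens, their relative order including ties, and the state reached on each token's pattern by a deterministic automaton for its type. There are finitely many descriptions. Since $\mathbb Q$ is dense and has no endpoints, the descriptions reachable in one move depend only on the present description, and they can be computed from it.

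So $H(T,T')$ is a reachability game on a finite graph. Backward induction yields the winner, a recursive winning strategy, and a bound on the number of rounds if Spoiler wins. In that case the tree of plays following her strategy is finite, because Duplicator has finitely many moves in each position. □

We also allow co-learners in the right-hand team. Their tokens are given the type $\{\varepsilon\}$.

**Theorem 3.** *Let $T$ be a pattern team, and let $T'$ be a team each of whose members is $MinAll$ or of the form $MinEx^L$. The following are equivalent.*

(1) *$T_\psi\subseteq T'_\psi$ for some optimal numbering $\psi$.*

(2) *$T_\eta\subseteq T'_\eta$ for every numbering $\eta$.*

(3) *Duplicator wins $H(T,T')$.*

*In particular, these inclusions are the same in all Kolmogorov numberings, and they are decidable from $T$ and $T'$.*

**Proof.** Clearly, Assertion (2) implies Assertion (1). We show that Assertion (3) is necessary for the first and sufficient for the second.

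*Necessity*: Suppose that Spoiler wins $H(T,T')$. Take her strategy from Proposition 1, and let it use $k$ points. Given a $k$-element set $A$, identify these points with $a_1,\dots,a_k$, preserving the order. By Theorem 1 it suffices to describe, uniformly in $A$, a recursive winning strategy for her in $G_A(T,T')$.

During a play, assign *current guesses* to the members of Duplicator's team as follows.

- For a member of type $L$, it is the last number output, provided the pattern so far lies in $L$. Otherwise there is none.
- For a co-learner, wait for the first moment at which it has erased all elements of $A$ but one. That element is its current guess from then on.

If a member succeeds for the minimal program $a\in A$, then $a$ is its current guess in almost all rounds.

Spoiler simulates $H(T,T')$ in phases. At the start of a phase she makes her next move in $H(T,T')$. She outputs the new positions of her tokens as guesses of the corresponding members, playing $j_t=k$ meanwhile. Let $X$ be the set of points she now holds.

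Call $a\in X$ *uncovered* in a round iff it is the current guess of fewer than $m'$ members. As long as some point is uncovered, Spoiler plays "?" together with the least $j$ such that $a_j$ is uncovered. If no point is uncovered, the phase ends. She then simulates Duplicator's move by putting the token of each member whose current guess lies in $X$ on that guess. By formula (2), this move is legal in $H(T,T')$.

Since her strategy wins $H(T,T')$, some phase never ends. Let $j$ be the outcome of the play. Then $a_j$ belongs to the set $X$ of that phase, so at least $m$ of her members succeed for $a_j$. Also $a_j$ is uncovered infinitely often, so fewer than $m'$ of Duplicator's members succeed for it. Thus Spoiler wins.

*Sufficiency*: A learner of type $\{\varepsilon\}$ becomes a co-learner by erasing everything except its guess. So we may assume that $T'$ is a pattern team. Let $\eta$ be any numbering, and let a team witness $\mathcal C\in T_\eta$.

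On input $f$, let each of Spoiler's tokens follow the guesses of its member. A token is frozen for good as soon as following would violate its type. Answer these moves with Duplicator's recursive winning strategy. If $f\in\mathcal C$, then Spoiler holds $x=\min_\eta(f)$ in almost all rounds, and hence so does Duplicator. We have to turn his tokens into learners of which $m'$ actually converge to $x$.

Call a token *restricted* iff its type omits some word. An infinite word in which both letters occur infinitely often contains every finite word as a subsequence. Hence the positions of a restricted token are eventually monotone, and the token is on $x$ either in almost all rounds or in finitely many. Let the corresponding members output the positions of their tokens, and let $r$ of them converge to $x$.

From some round on, at least $m'-r$ unrestricted tokens are on $x$, though not necessarily the same ones. Let the unrestricted members occupy the same points as the unrestricted tokens, with the same multiplicities, by the following rule. A member leaves a point only when the multiplicity of that point drops, and those that arrived last leave first. Then at least $m'-r$ of these members stay on $x$ forever. So at least $m'$ members succeed, and $\mathcal C\in T'_\eta$. □

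For the basic criteria the covering game is easily solved by hand. The ratio $\lfloor n/m\rfloor$ is familiar from ordinary team learning in the limit [15].

**Corollary 4.** *Let $\psi$ be an optimal numbering.*

(1) *For all types, $MinEx^L_\psi\subseteq MinEx^{L'}_\psi$ iff $L\subseteq L'$.*

(2) *If $L$ and $L'$ are among $\{\varepsilon\}$, $\uparrow^*$, $\downarrow^*$ and $\{\uparrow,\downarrow\}^*$, then*
$$[m,n]MinEx^L_\psi\subseteq[m',n']MinEx^{L'}_\psi\quad\text{iff}\quad L\subseteq L'\ \text{ and }\ \lfloor n/m\rfloor\le\lfloor n'/m'\rfloor .$$

**Proof.** In Assertion (1), Duplicator's only token has to copy the moves of Spoiler's token.

For Assertion (2), let $q=\lfloor n/m\rfloor$. If $q>\lfloor n'/m'\rfloor$, Spoiler wins by holding $q$ points at once. If $L\not\subseteq L'$, then by symmetry we may assume $\uparrow^*\subseteq L$ and $\uparrow\,\notin L'$. Spoiler wins by moving all her tokens together through $n'+1$ increasing points, since no token of Duplicator can visit two of them.

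Otherwise, Duplicator forms $q$ groups of $m'$ tokens. If $L=\{\varepsilon\}$, at most $q$ points are ever held. If $L=\{\uparrow,\downarrow\}^*$, at most $q$ points are held at a time and his groups move freely. If $L=\uparrow^*$, regard unplaced tokens as lying at $-\infty$, and let $y_i$ be the $(im)$th smallest position of Spoiler's tokens, for $1\le i\le q$. No $y_i$ ever decreases, and every held point is some $y_i$. Duplicator moves group $i$ to $y_i$ whenever this point is held. The case $L=\downarrow^*$ is symmetric. □

One theme of [11] is the comparison of function learning with language learning. For the teams above there is no difference. Kolmogorov numberings of the r.e. sets are defined as for functions. A team has to succeed on every text of the language, where the successful members may depend on the text.

**Corollary 5.** *Let $T,T'$ be as in Theorem 3, and let $V$ be a Kolmogorov numbering of the r.e. sets. Then every class of languages whose minimal $V$-grammars are $T$-learnable from text is also $T'$-learnable in this sense iff Duplicator wins $H(T,T')$.*

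**Proof.** The sufficiency proof above uses only the outputs of the given team, so it applies to texts.

For necessity, let $V_{p,s}$ be the part of $V_p$ enumerated in $s$ steps. Put $\psi_p(x)=y$ iff, for some $s\ge x$, the set $V_{p,s}$ is the graph of a function and contains $\langle x,y\rangle$. For total $f$ we have $\psi_p=f$ iff $V_p$ is the graph of $f$. In particular, $\psi$ is optimal.

If Spoiler wins, Theorem 3 yields a class in $T_\psi\setminus T'_\psi$. A total function can be computed from any text of its graph, and such a text can be computed from the function. Hence the graphs of the members of this class give the required separation. □

On classes of bounded width, Theorem 1 is exact for many more criteria. Call a family of maps between infinite sequences, indexed by finite sets $A$, *sequential* iff the $t$th output symbol is computable from $A$ and the input symbols at places $0,\dots,t$.

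**Definition 8.** An index criterion $I$ is *finite-state* iff for every $k$ there are a finite alphabet $\Sigma$, $\omega$-regular sets $R_1,\dots,R_k\subseteq\Sigma^{\mathbb N}$, and sequential maps $E_A:\Omega^{\mathbb N}\to\Sigma^{\mathbb N}$ and $D_A:\Sigma^{\mathbb N}\to\Omega^{\mathbb N}$ such that, for all $A=(a_1<\dots<a_k)$ and all $j,u,w$,
$$(u,a_j)\in I\ \Rightarrow\ E_A(u)\in R_j,\qquad\qquad w\in R_j\ \Rightarrow\ (D_A(w),a_j)\in I .$$

Every $MinEx^L$ is finite-state: let $E_A$ replace each $a_i$ by $i$ and every other symbol by "?", and let $D_A$ replace $i$ by $a_i$. So is $MinAll$, where $D_A$ in addition interleaves an enumeration of $\mathbb N\setminus A$. By taking product alphabets, the finite-state criteria are closed under forming teams, even with an arbitrary upward closed family of successful coalitions.

We use the theorem of Büchi and Landweber [3]. It states that in a game in which two players alternately choose letters from finite alphabets, and the winning condition is $\omega$-regular, one player has a finite-state winning strategy. This player and such a strategy can be computed from an automaton for the condition.

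**Theorem 6.** *Let $I,J$ be finite-state index criteria and $k\ge1$. The following are equivalent.*

(1) *For some optimal numbering $\psi$, every class in $I_\psi$ of width $k$ belongs to $J_\psi$.*

(2) *For every numbering $\eta$, every class in $I_\eta$ of width $k$ belongs to $J_\eta$.*

*Whether they hold is decidable from automata for the sets in Definition 8.*

**Proof.** Write $R_j,E_A,D_A$ for the data of $I$, and $R'_j,E'_A,D'_A$ for those of $J$. Consider the game in which Spoiler chooses $(w_t,j_t)$, Duplicator chooses $w'_t$, and Spoiler wins iff $w\in R_j$ and $w'\notin R'_j$ for $j=\liminf_t j_t$. This condition is $\omega$-regular. So we can compute the winner and a recursive winning strategy.

*Case 1: Spoiler wins.* In $G_A(I,J)$ she runs her strategy against $w'=E'_A(v)$ and plays $u=D_A(w)$, with the same numbers $j_t$. Then $(u,a_j)\in I$ and $(v,a_j)\notin J$. By Theorem 1, both assertions are false.

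*Case 2: Duplicator wins.* Let $M$ witness $\mathcal C\in I_\eta$, where $\mathcal C$ has width $k$ in $\eta$. On $f\in\mathcal C$, first wait for a $k$-element set $A$ containing $\min_\eta(f)$.

Let $d_i(t)$ be the largest $n\le t$ with $f[n]\subseteq\eta_{a_i,t}$. Let $j_t$ be the least $i$ with $d_i(t+1)>d_i(t)$, or $k$ if there is none. Then $a_j=\min_\eta(f)$ for $j=\liminf_t j_t$.

Run Duplicator's strategy against $w=E_A(M(f))$ and these numbers $j_t$, and output $D'_A(w')$. Since $w\in R_j$, we have $w'\in R'_j$. So $f$ is $J_\eta$-inferred, and both assertions are true. □

## 4. Dependence on the Kolmogorov numbering

In view of Section 3 and of the separations in [7, 11], one might expect all natural inclusions to be independent of the Kolmogorov numbering. This is not so. By Corollary 2, no fixed number of co-learners matches $MinSuper$. If their number may depend on the class, the numbering decides.

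**Theorem 7.** *There are Kolmogorov numberings $\psi$ and $\chi$ such that*

(1) $MinSuper_\psi\subseteq\bigcup_{n\ge1}[1,n]MinAll_\psi$,

(2) $MinSuper_\chi\not\subseteq\bigcup_{n\ge1}[1,n]MinAll_\chi$.

For the first assertion we need to remove repetitions from finite lists of programs.

**Proposition 2.** *From programs for $r$ partial recursive functions one can compute programs for $r$ new functions such that every total function of the old list occurs in the new list, and no total function occurs there twice.*

**Proof.** Enumerate without repetition the non-empty strings contained in at least one old function, each after its non-empty proper prefixes. Assign the new functions to the strings that are maximal so far, as follows. When a string $\sigma x$ is enumerated and some new function in use currently equals $\sigma$, extend that function to $\sigma x$. Otherwise start an unused function with $\sigma x$.

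The maximal strings are pairwise incompatible. So $r$ functions suffice, and no two functions in use are equal. Let $f$ be a total old function. Beyond some length, none of the finitely many old functions branches off from $f$. Hence a single new function receives all sufficiently long initial segments of $f$. □

**Proof of Theorem 7.** Let $\varphi$ be a Kolmogorov numbering.

*Assertion* (1). Let $B_n$ be the lower half of the interval $[2^{n+1},2^{n+2})$. On the upper half, let $\psi$ copy $\varphi_0,\dots,\varphi_{2^n-1}$. On $B_n$, let $\psi$ list the functions that Proposition 2 produces from these. Leave $\psi_0$ and $\psi_1$ undefined.

Then $\psi$ is a Kolmogorov numbering. The minimal programs of total functions lie in $B=\bigcup_nB_n$, and a total function has at most one program in each $B_n$.

Let $M$ witness $\mathcal C\in MinSuper_\psi$. For $p\in B_n$ and $d\ge1$, run $M$ on $\psi_p$ until exactly one element of $B_{n+d}$ remains unerased. If this happens, call that element $q(p,d)$. Define a numbering $\tau$ by
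$$\tau_{i(p,d)}=\psi_{q(p,d)},\qquad i(p,d)=2^{\lfloor d/2\rfloor}\big(4p+2(d\bmod 2)+1\big),$$
all other values being undefined. The map $i$ is injective, and $1\le i(p,d)\le2^{n+4+d/2}$.

Take $c$ as in formula (1), and choose $D\ge1$ with $c\,2^{4+d/2}<2^{d+1}$ for all $d\ge D$. If $d\ge D$ and $\psi_{q(p,d)}$ is total, then this function has a program below $2^{n+d+1}\le q(p,d)$. So the r.e. set
$$Z=\{q(p,d)\mid p\in B,\ d\ge D,\ q(p,d)\text{ is defined}\}$$
contains no minimal program of a total function.

For $r<D$, let $N_r$ erase the following numbers: everything erased by $M$, the set $Z$, the complement of $B$, and every $B_n$ with $n\not\equiv r\pmod D$.

Let $f\in\mathcal C$, let $p=\min_\psi(f)\in B_n$, and let $r=n\bmod D$. Then $N_r$ does not erase $p$ on $f$. Suppose that it leaves another number $x$ unerased. Since $M$ does not erase $x$, this is a program for $f$. Hence $x\in B_{n+d}$ for a positive multiple $d$ of $D$. All other elements of $B_{n+d}$ are incorrect, and so $M$ erases them. Thus $x=q(p,d)\in Z$, a contradiction. Therefore $\mathcal C\in[1,D]MinAll_\psi$.

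*Assertion* (2). Put $\chi_{8i}=\varphi_i$, which makes $\chi$ a Kolmogorov numbering. Leave the other even programs undefined.

For $n\ge2$, call the $2^{n-1}$ odd numbers in $[2^n,2^{n+1})$ the *nodes of depth $n$*. Assign effectively to each finite tuple $(N_1,\dots,N_K)$ of programs for machines its own $2K+1$ consecutive depths. The nodes of these depths form a forest, in which a node $p$ not of the last depth has the children $2p-1$ and $2p+1$. Let $\Delta(p)$ consist of $p$ and its descendants in this forest.

*Construction for one forest.* Activate every root $p$ with the string $\sigma_p=(p)$. While a node $p$ is active, define all $\chi_{p'}$ with $p'\in\Delta(p)$ on longer and longer initial segments of $f_p=\sigma_p000\cdots$. At the same time search for one of the following events.

(a) $\sigma_p\subseteq\chi_x$ for a multiple $x$ of $8$ with $x<p$.

(b) For some $i\le K$ and some string $\pi$ with $\sigma_p\subseteq\pi\subseteq f_p$, the node $p$ is the only element of $\Delta(p)$ that $N_i$ has not erased while reading $\pi$.

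If an event is found, $p$ is *closed* and ceases to be active. Choose an initial segment $\pi'$ of $f_p$ that contains $\sigma_p$, everything defined so far for $\Delta(p)$, and in case (b) the string $\pi$. Activate each child $p'$ of $p$ with $\sigma_{p'}=\pi'p'$.

Let $\mathcal C$ consist of the functions $f_p$, over all forests, such that $p$ is activated and never closed.

*Claim A. $\mathcal C\in MinSuper_\chi$.*

Let $p$ be activated and never closed. All programs in $\Delta(p)$ compute $f_p$. Conversely, a total odd program belongs to $\Delta(p')$ and computes $f_{p'}$ for some node $p'$ that stays active forever. Since $p'$ is the last non-zero value of $f_{p'}$, the odd programs of $f_p$ are exactly the elements of $\Delta(p)$. As (a) never occurs for $p$, we get $\min_\chi(f_p)=p$.

Consider the machine that, when the last non-zero value read is a node $p'$, erases the least number outside $\Delta(p')$ that it has not yet erased. On $f_p$, these nodes $p'$ are the ancestors of $p$ and finally $p$ itself. So the machine erases exactly the complement of $\Delta(p)$, and Claim A follows.

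*Claim B. $\mathcal C\notin[1,K]MinAll_\chi$ for every $K$.*

Suppose that each member of $\mathcal C$ is co-learned by one of $N_1,\dots,N_K$, and consider the forest of this tuple. If a node $p$ stayed active forever, some $N_i$ would co-learn $f_p$, and (b) would be found. Hence all nodes of the forest are activated and closed.

If $N_i$ closes $p$ by (b), then for every proper descendant $p'$ it has erased $p'$ while reading $\sigma_{p'}$. So each $N_i$ closes at most one node on a path from a root to a leaf. Consequently, at least $K+1$ nodes on every such path are closed by (a).

On the other hand, the strings $\sigma_p$ of the nodes of depth $n$ are pairwise incompatible, and there are only $2^{n-2}$ multiples of $8$ below $2^{n+1}$. So at most half of the nodes of each depth are closed by (a). All nodes of one depth lie on equally many paths. Hence a path contains on average at most $(2K+1)/2<K+1$ such nodes, a contradiction. □

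## 5. Conclusions

Theorem 1 replaces the construction of a separating class by the search for a strategy in a game without numberings. For pattern teams nothing is lost by this. Every Kolmogorov numbering exhibits all separations between them that occur in any numbering, and one algorithm decides which these are (cf. Theorem 3). In arbitrary Gödel numberings, by contrast, already the basic criteria can collapse [11, Theorem 41].

The invariance concerns the relations between the criteria. The separating class in Theorem 1 depends on the numbering, and the proof finds it only within a finite list of classes.

Theorem 7 shows that some restriction on the criteria is needed. Its two numberings differ in how many correct programs of similar size remain candidates for being minimal. An erasing learner can exploit this redundancy, while linear translations do not control it.

Some cases are not settled here. Theorem 3 does not allow co-learners in the left-hand team, and its characterization would be false for them, since $MinAll_\psi\not\subseteq MinFin_\psi$ in Kolmogorov numberings [11, Corollary 40]. For such teams we have invariance only on classes of a fixed width (cf. Theorem 6). We leave open whether their unrestricted inclusions are also decidable and the same in all Kolmogorov numberings. The computational complexity of the covering game is open as well.
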